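\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{On the Logarithmic Stabilization of Random Geometric\\
P2P Networks with Unit or Random Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a P2P network stabilizes when peers prefer nearby
partners. We place $n$ peers uniformly at random on a torus of any fixed dimension.
All pairs are acceptable, and the quotas are either all equal to one or i.i.d.\ with
support $\{1,\dots,\beta\}$. We show that, with high probability, \emph{best mate}
initiatives reach the stable configuration from every initial state in time
$O(\log n)$, and that this order is optimal for Poisson clocks. Repeatedly matching
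all mutually closest pairs takes $\Theta(\log n)$ steps. If peers are renewed at rate
$\varepsilon\le1/2$, the expected number of wrong links per peer is, after a short
warm-up, between $c\varepsilon$ and $C\varepsilon\log^2(1/\varepsilon)$, whatever the
size of the network. The proofs rest on a repair theorem for arbitrary positions in a
doubling metric, with random presence and quotas: one arrival changes a number of links
whose expectation is at most logarithmic in the aspect ratio.

\medskip\noindent
\textbf{Key-words:} P2P networks, stable matchings, loving pairs, convergence time, churn
\end{abstract}

\section{Introduction}

Many peer-to-peer (P2P) applications select partners by proximity, measured by latency
or by distance in a virtual space. Lebedev, Mathieu, Viennot, Gai, Reynier and de
Montgolfier \cite{LMV06} modeled this selection as a $b$-matching problem with acyclic
preferences. They proved that selfish initiatives lead to a unique stable configuration.
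Their time bound is linear in the number of peers, because it uses one \emph{loving
pair} (two peers that rank each other first) at a time. They left two questions open.
Do symmetric preferences, such as those based on proximity, converge much faster? And can
the network keep up with its stable configuration while peers come and go?

Our main contribution is a positive answer to both questions for best mate initiatives
among uniformly random peers on a torus of fixed dimension. We assume that all pairs are
acceptable and that quotas are i.i.d.\ with support $\{1,\dots,\beta\}$; the case
$\beta=1$ is the classical stable matching. The convergence time is logarithmic. Under
churn, the proportion of wrong links is small if and only if the renewal rate per peer is
small, and the size of the network plays no role.

The difficulty is that the positions are drawn only once. After the short links have been
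formed, the remaining peers form a strongly dependent point set. Nothing obvious prevents
this set from resembling a slowly distorted lattice, on which loving pairs are scarce. We
exclude this in two stages. First, enough randomness survives at every scale to interrupt
the chain of replacements caused by a perturbation. Second, distant regions are therefore
almost independent, and independent regions with the same law rarely contain links of
steadily decreasing lengths.

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} defines the
model. Section~\ref{sec:repair} proves the repair theorem. Section~\ref{sec:chains} uses
it to bound the dependencies between links. We deduce the convergence time in
Section~\ref{sec:conv} and treat churn in Section~\ref{sec:churn}.

\section{Background: stable matchings of random points}
\label{sec:background}

Stable matchings go back to Gale and Shapley \cite{GS62}. For acyclic preferences with
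total quota $B$, best mate initiatives converge within $B/2$ rounds \cite{LMV06}. Mathieu
\cite{Mat08} studied the influence of the system parameters on the convergence speed.
Symmetry alone does not make convergence faster, since every acyclic instance can be
described by symmetric marks \cite{GLM07}. Geometry alone does not provide many loving
pairs either. Put peers of quota one on a line, with increasing gaps between $1$ and $2$.
There is then one loving pair at a time, and removing the first peer changes every link.

The torus model appears in the work of Mathieu, Postelnicu and Reynier \cite{MPR08}, who
obtained a power law for link lengths under a mean-field assumption. For a Poisson process
in $\mathbb R^d$, Holroyd, Pemantle, Peres and Schramm \cite{HPPS09} proved that the
distance $X$ to the stable mate satisfies $\Pb(X>r)\le Cr^{-d}$ and $\E X^d=\infty$.
Theorem~\ref{thm:tail} below gives the matching pointwise lower bound on the torus.
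Deijfen, H\"aggstr\"om and Holroyd \cite{DHH10} introduced the version with i.i.d.\
quotas. Both \cite{HPPS09} and \cite{DHH10} construct the stable configuration by
repeatedly matching mutually closest pairs. The total length of this matching was studied
in \cite{ADS88,FMR90}.

When the \emph{pairs} are ranked in uniformly random order and quotas are one, the same
procedure takes $O(\log^2n)$ steps by Blelloch, Fineman and Shun \cite{BFS12}, and
$O(\log n)$ steps by Fischer and Noever \cite{FN18}. These proofs use the fact that the
unexposed part of the ranking stays uniform, which is false for distances. To our
knowledge, no polylogarithmic bound was known for Euclidean preferences in dimension
$d\ge2$, even with unit quotas.

We borrow several ideas. Modifying points or quotas without disturbing shorter links is
used in \cite{HPPS09,DHH10}; Lemma~\ref{lem:clear} gives a bound of this kind that is
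uniform over all scales. Its exploration is the nearest-neighbor chain algorithm
\cite{Mur83}. Deducing independence from short paths of disagreement is in the spirit of
\cite{BM94}. The factorial bound on descending chains comes from \cite{HM96,DL05}.

\section{Networks as geometric instances}
\label{sec:model}

An \emph{instance} is a finite set of peers in a metric space, where each peer $p$ has a
quota $b(p)\ge0$. The \emph{length} $|pq|$ of a pair is the distance between its ends.
Distinct pairs have distinct lengths, and peers prefer shorter pairs. All pairs are
acceptable unless we say otherwise.

We use the vocabulary of \cite{LMV06}. A \emph{configuration} is a set of acceptable pairs
that respects the quotas. An acceptable pair outside it is \emph{blocking} if each end has
spare quota or prefers the other end to its worst mate. In a \emph{best mate initiative},
a peer forms its shortest blocking pair, if any, and an end that exceeds its quota drops
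its worst mate. A \emph{round} is a period in which every peer takes at least one
initiative. With \emph{Poisson clocks}, each peer takes initiatives at rate one,
independently of everything else.

The unique stable configuration $M$ is produced by the \emph{greedy run}. It scans the
acceptable pairs by increasing length and keeps a pair when both ends have positive
\emph{residual} (quota minus number of pairs kept so far). We call the pairs of $M$
\emph{links}. A peer is \emph{full} when its residual is zero. It is \emph{free at $s$} if
it has fewer than $b(p)$ links of length at most $s$.

The \emph{loving pair procedure} builds $M$ in parallel. A pair is available if it has not
been selected and both ends have spare quota. Each step selects all pairs that are the
shortest available pair at both of their ends. By induction, selected pairs are links: the
shorter links at their ends have already been selected, so the greedy run keeps them.

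In the \emph{random model}, $n$ peers are placed independently and uniformly on the
Euclidean torus $\mathbb R^d/\mathbb Z^d$. Their quotas are independent, with a law $\pi$
such that
\[
\pi(1),\dots,\pi(\beta)>0,\qquad \pi(1)+\dots+\pi(\beta)=1 .
\]
The \emph{Poisson model} is the same, with a Poisson number of peers of mean $n$. The
letters $c,C$ denote positive constants that depend only on $d$ and $\pi$ and may change
from line to line. Cubes are half-open and parallel to the axes. We write $3Q$ for the
concentric cube with three times the side of $Q$.

We often use the following \emph{packing bound}. Two peers that are free at $s$ and within
distance $s$ are linked. Hence, if quotas are at most $\beta$, a set of diameter at most
$s$ contains at most $\beta$ peers free at $s$. It therefore contains an end of at most
$\beta^2$ links longer than $s$.

\section{Repair result}
\label{sec:repair}

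In this section the positions are fixed and arbitrary. We call quotas
\emph{$\theta$-spread} if they are independent, lie in $\{0,\dots,\beta\}$, and take each
of these values with probability at least $\theta>0$. Quota zero stands for an absent
peer.

The first lemma says that a clique can absorb its own quotas, whatever the rest of the
network does. The bound does not depend on the size of the clique.

\begin{lem}\label{lem:clear}
Consider any acceptance graph and a set $A$ of pairwise acceptable peers. Suppose that the
quotas are $\theta$-spread in $A$ and fixed outside $A$. Conditionally on the set of links
having an end outside $A$, all peers of $A$ are full in $M$ with probability at least
$\theta^{\beta+1}$.
\end{lem}

\begin{proof}
We discover $M$ while revealing little about the quotas. Let $F$ be the set of links found
so far, and $f(p)$ the degree of $p$ in $F$. Each peer is \emph{dormant}, \emph{closed}, or
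on a stack $z_1,\dots,z_m$. Initially $F$ is empty and all peers are dormant. A pair is
\emph{live} if it is acceptable, is not in $F$, and has no closed end. To \emph{test} a
dormant peer $p$, we push it on the stack if $b(p)>f(p)$ and close it otherwise. We repeat
the following until all peers are closed.
\begin{itemize}
\item If the stack is empty, test a dormant peer, outside $A$ if possible.
\item If $z_m$ has no live pair, pop it and close it. We call it \emph{stranded}.
\item Otherwise let $z_mw$ be the shortest live pair at $z_m$. If $w$ is dormant, test it.
If $w=z_{m-1}$, add $z_{m-1}z_m$ to $F$, pop both peers and make them dormant; a peer of
$A$ with $f=\beta$ is closed instead.
\end{itemize}
For $i<m$, the pair $z_iz_{i+1}$ is the shortest live pair at $z_i$. So lengths decrease
along the stack, $w$ is never $z_i$ with $i<m-1$, and only $z_1$ can be stranded. By
induction, $F\subseteq M$ and all other links are live. Indeed, when a pair is added, all
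shorter links at its ends are in $F$ and both ends have $f<b$. The procedure thus ends
with $F=M$, and the peers that are not full are the stranded ones.

Given the history, the quotas in $A$ remain independent. All that is known is
$b(p)\ge f(p)$ for a dormant peer, and $b(p)>f(p)$ for a peer on the stack.

Wait until the stack is empty and all peers outside $A$ are closed. The links with an end
outside $A$ are now known. No peer of $A$ has been stranded, since $z_1$ has always been
outside $A$. From now on, call a peer \emph{flexible} if it is dormant, or is on the stack
with $f\le\beta-2$. Each operation lowers the number $N$ of flexible peers by zero or one.
Since $A$ is a clique, $z_1$ can be stranded only if all dormant peers are its mates in
$F$, and then $N\le\beta$.

Stop at the first moment of this second phase at which $N\le\beta+1$. No peer of $A$ has
been stranded, and either the stack is empty or $N=\beta+1$. We prescribe the remaining
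quotas as follows: $b=f$ for dormant peers and $b=f+1$ on the stack. If $m$ is odd, we
give one more unit to a flexible peer $w$ that is neither $z_1$ nor a mate of $z_1$. Such
a peer exists because $z_1$ has at most $\beta-1$ mates in $F$. The prescription is
automatic for non-flexible peers on the stack, so it has conditional probability at least
$\theta^{\beta+1}$.

It remains to check that nobody is stranded under this prescription. If $m$ is even, all
tests fail and the stack is emptied two peers at a time. Suppose $m$ is odd. If $w$ is on
the stack, pairs are popped until $w$ becomes dormant, with one unit left; $z_1$ takes no
part in this. Once $w$ is dormant, pairs are popped until $w$ is tested. This happens at
the latest when $z_1$ is alone, because $z_1w$ is live. The stack then has even height,
and we are in the previous case.
\end{proof}

Now compare two greedy runs that differ only in the quota of a peer $x_0$, which is
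$\ell\ge1$ in one and $\ell-1$ in the other. At any time, their residuals differ at
exactly one peer, the \emph{holder}, and by one unit. Indeed, a pair is kept by exactly
one run if and only if one end is the holder, with residuals $1$ and $0$, and the other
end has positive residual. The old holder is then full in both runs, and the other end
becomes the holder.

The successive holders $x_0,x_1,\dots$ are therefore distinct. They form the
\emph{cascade} from $x_0$ at level $\ell$. Its \emph{steps} $x_{j-1}x_j$ have increasing
lengths $t_j$, and they are exactly the pairs on which the two stable configurations
differ.

For later use, we let each peer have a fixed \emph{reach} $h(p)\in[0,\infty]$, and accept
$pq$ when $|pq|\le\min(h(p),h(q))$. We call the metric \emph{$\Delta$-doubling} if, for
every $t>0$, each closed ball of radius $2t$ can be split into $\Delta$ sets of diameter
at most $t$.

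\begin{thm}\label{thm:cascade}
Suppose the metric is $\Delta$-doubling and the quotas of the peers other than $x_0$ are
$\theta$-spread. Let $\eta=\theta^{(\beta+1)\Delta}$ and $j\ge1$. Conditionally on the
first $j$ steps of the cascade, with probability at least $\eta$ the cascade stops at
$x_j$ or satisfies $t_{j+1}>2t_j$.
\end{thm}

\begin{proof}
Fix a possible beginning $x_0,\dots,x_j$, let $\Gamma$ be the event that it occurs, and
put $t=t_j$. Condition on the quotas of $x_1,\dots,x_j$. We encode both runs in a third
one. It scans only the acceptable pairs of length at most $t$, gives $x_0$ quota $\ell$,
and gives one extra unit to each of $x_1,\dots,x_j$. Let $\Gamma'$ be the event that, in
the third run, each pair $x_{i-1}x_i$ with $i\le j$ is kept and makes $x_{i-1}$ full,
while $x_j$ never becomes full.

We claim that each of $\Gamma$ and $\Gamma'$ implies the following invariant. When exactly
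$i$ pairs of the path have been scanned, the holder is $x_i$, and the third residual of
each peer is the larger of its two original residuals, plus one for $x_{i+1},\dots,x_j$.

This is true initially. While it holds, $x_{i+1},\dots,x_j$ have positive original
residuals: under $\Gamma$ they have yet to become holders, and under $\Gamma'$ their third
residuals are at least two. So the third run keeps the next pair if and only if some
original run does. Moreover, this pair is a step if and only if the third run keeps it and
thereby fills the holder. Under either event, this happens exactly for the pair
$x_ix_{i+1}$, and the invariant is preserved. This proves the claim, and also that
$\Gamma=\Gamma'$. In particular, $\Gamma$ is determined by the links of the third run at
$x_0,\dots,x_j$.

Let $W$ be the set of peers off the path that have reach greater than $t$ and lie within
distance $2t$ of $x_j$. Split $W$ into $\Delta$ sets of diameter at most $t$. Each such
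set $A$ is a clique of the third run. The quotas outside $A$ and the links with an end
outside $A$ determine $\Gamma$, and determine which peers of $W\setminus A$ are full.
Apply Lemma~\ref{lem:clear} to the $\Delta$ sets in turn. Given $\Gamma$, all of $W$ is
full in the third run with probability at least $\eta$. By the invariant, $W$ is then full
in both original runs after length $t$. As $x_0,\dots,x_{j-1}$ are full too, no further
step has length at most $2t$.
\end{proof}

\begin{cor}\label{cor:repair}
Under the same assumptions, let $\Phi$ be the ratio of the largest to the smallest
distance between peers. The arrival or departure of $x_0$, with quota at most $\beta$,
changes at most $\beta(1+\log_2\Phi)/\eta$ links in expectation.
\end{cor}

\begin{proof}
The change consists of at most $\beta$ cascades. In each of them the step length doubles
at most $\log_2\Phi$ times. The mean number of steps until the next doubling, or the end,
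is at most $1/\eta$.
\end{proof}

Theorem~\ref{thm:cascade} applies to the Poisson model. Draw a Poisson process of
intensity $2n$, give each point quota zero with probability $1/2$ and a quota of law $\pi$
otherwise, and condition on the positions. The quotas are then $\theta$-spread with
$\theta=\frac12\min_{1\le k\le\beta}\pi(k)$, and $\Delta$ depends only on $d$.

\section{Descending chains}
\label{sec:chains}

We work in the Poisson model throughout this section. A link $f$ is \emph{below} a link
$e$ if $|f|<|e|$ and some end of $f$ is within distance $|e|$ of some end of $e$. A
\emph{chain} is a sequence of links, each below the previous one. It \emph{starts in $Q$}
if its first link has an end in $Q$. Its diameter is that of the set of all its ends. An
\emph{$r$-chain} is a chain whose links have length at most $r$. In an $r$-chain, any ends
of two consecutive links are within distance $3r$.

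Our goal is to show that chains have few links. We first show that links are determined
locally, at their own scale. Let $\Lambda_s(Q)$ be the set of links with length in
$(s,2s]$ and an end in $Q$.

\begin{lem}\label{lem:local}
Let $Q$ be a cube of side $Ls\le1/3$, with $L\ge1$. There is a set $\Lambda'_s(Q)$ of at
most $CL^d$ pairs, computed from the peers in $3Q$ by a rule that commutes with
translations, such that $\Pb(\Lambda'_s(Q)\ne\Lambda_s(Q))\le Ce^{-cL}$.
\end{lem}

\begin{proof}
For $i\ge0$, let $s_i=2^{1-i}s$, and let $U_i\subseteq3Q$ be the set of points within
distance $Ls(1-2^{-i/2})$ of $Q$. The \emph{local run} is the greedy run that scans a pair
of length in $(s_{i+1},s_i]$ only if both ends lie in $U_{i+1}$, and scans no pair longer
than $2s$. Define $\Lambda'_s(Q)$ from this run as $\Lambda_s(Q)$ is defined from $M$.
Replace it by the empty set if it exceeds the packing bound $CL^d$ on $|\Lambda_s(Q)|$.

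Let $I_i$ be the instance in which the peers outside $U_{i+1}$ have reach $s_{i+1}$ and
the others have infinite reach. Let $E_i$ be the event that each peer of $U_i$ has the
same links of length at most $s_i$ in $I_i$ as in $M$. If all the $E_i$ hold, then for
every $i$ the local run gives the peers of $U_i$ their correct links of length at most
$s_i$. This follows by downward induction, starting where $s_i$ is below all distances:
once the residuals on $U_{i+1}$ are correct at length $s_{i+1}$, the local run and $I_i$
treat the pairs of length in $(s_{i+1},s_i]$ identically. So it suffices to bound
$\sum_i\Pb(E_i^c)$.

Put $\sigma=s_{i+1}$ and condition on the positions as at the end of
Section~\ref{sec:repair}. Go from the original instance to $I_i$ by lowering the reaches
one at a time, in an order fixed by the positions. Links of length at most $\sigma$ never
change. Lowering the reach of $x$ has the same effect as lowering its quota to its number
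of such links. It thus consists of the cascades from $x$ at those levels $\ell\le b(x)$
for which the cascade has no step of length at most $\sigma$. If there is such a level,
then $x$ is free at $\sigma$.

To change a link of length at most $2\sigma$ at a peer of $U_i$, such a cascade needs at
least $k_x=\lceil\operatorname{dist}(x,U_i)/(2\sigma)\rceil$ steps with lengths in
$(\sigma,2\sigma]$. The cascade at a given level is independent of $b(x)$.
Theorem~\ref{thm:cascade} therefore gives, conditionally on the positions,
\[
\Pb(E_i^c)\le\beta\sum_{x\notin U_{i+1}}\Pb(x\text{ is free at }\sigma)\,(1-\eta)^{k_x-1}.
\]
Here $k_x\ge cL2^{i/2}$. By packing, at most $C(2^iL+k)^d$ peers with $k_x\le k$ are free
at $\sigma$. Hence $\Pb(E_i^c)\le C(2^iL)^d\exp(-cL2^{i/2})$, and we sum over $i$.
\end{proof}

Translation invariance now prevents chains from traveling far. Put $\alpha=1/(d+1)$.

\begin{lem}\label{lem:range}
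Let $Q$ be a dyadic cube of side $r\le1$, and let $\lambda>0$. The probability that an
$r$-chain of diameter at least $\lambda r$ starts in $Q$ is at most
$C\exp(-c\lambda^\alpha)$.
\end{lem}

\begin{proof}
We first prove this bound for chains with all lengths in $(s,2s]$ and diameter at least
$\lambda s$, starting in a given dyadic cube of side $s$. We may assume that $\lambda$ is
large and that $\lambda s$ is at most the diameter of the torus. Let $\kappa$ be a small
constant, and $L$ a power of two with $\kappa\lambda^\alpha/2<L\le\kappa\lambda^\alpha$.
Then $L\ge8$ and $Ls\le1/3$. Tile the torus by dyadic blocks of side $Ls$, and measure
distances between blocks in the sup-metric of the grid.

Choose one end of each link of the chain, the first one in the given cube. Cut the
sequence at the chosen end farthest from the first. Consecutive ends lie in equal or
neighboring blocks. Let $Q_1$ be the first block visited. Let $Q_{k+1}$ be the block
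visited just after the last visit to a block within distance $2$ of $Q_k$. This produces
at least $m=\lceil c\lambda/L\rceil$ blocks, and we keep the first $m$. Consecutive ones
are at distance $3$, and the cubes $3Q_k$ are disjoint. One can choose a link in each of
$\Lambda_s(Q_1),\dots,\Lambda_s(Q_m)$ so that the lengths strictly decrease.

There are at most $7^{dm}$ possible sequences of blocks, and they use at most $Cm^d$
blocks in all. For a fixed sequence, the sets $\Lambda'_s(Q_k)$ are independent and, up to
translation, identically distributed. By symmetry, the expected number of choices with
strictly decreasing lengths is at most $(CL^d)^m/m!$. By Lemma~\ref{lem:local}, the
probability under study is at most
\[
Cm^de^{-cL}+(CL^d/m)^m .
\]
We have $L^d/m\le C\kappa^{d+1}$ and $m\ge c\lambda^\alpha$. For small $\kappa$, this is at
most $C\exp(-c\lambda^\alpha)$.

Now take a general $r$-chain, with $\lambda\ge4$. Cut it as soon as its diameter reaches
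$\lambda r$, so that it stays within distance $(\lambda+2)r$ of $Q$. For $i\ge1$, its
links with lengths in $(2^{-i}r,2^{1-i}r]$ form a possibly empty chain, of diameter $D_i$.
The gaps between these pieces add up to at most $2r$, so $\sum_iD_i\ge\lambda r/2$. Hence
$D_i\ge c\lambda2^{i/2}\cdot2^{-i}r$ for some $i$. That piece starts in one of
$(C\lambda2^i)^d$ dyadic cubes of side $2^{-i}r$. The probability is therefore at most
\[
\sum_{i\ge1}(C\lambda2^i)^d\exp\bigl(-c(\lambda2^{i/2})^\alpha\bigr)
\le C\exp(-c\lambda^\alpha).\qedhere
\]
\end{proof}

This already gives a polylogarithmic bound on the number of links in a chain. To obtain
the exact order we need exact independence, which the next deterministic lemma provides.

\begin{lem}\label{lem:transfer}
Let $B$ be a cube of side $R$, with $8r\le R\le1/8$. Consider two instances with the same
peers and quotas in $3B$. Suppose the first has an $r$-chain that starts in $B$ and has an
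end outside $3B$. Then the second has an $r$-chain of diameter at least $R/4$ that starts
in $3B$.
\end{lem}

\begin{proof}
Suppose a pair $g$ inside $3B$ is a link of only one instance. In the other instance, an
end of $g$ is filled by shorter links. One of these is not a link of the instance
containing $g$.

Let $g_0$ be the first link of the given chain that has an end outside $3B$ or is not a
link of the second instance. Iterating the observation gives pairs $g_0,\dots,g_h$, with
$h\ge0$, of decreasing lengths. Each shares an end with the previous one, they belong
alternately to the two instances, and only $g_h$ has an end outside $3B$. The links
preceding $g_0$ form a chain of the second instance. So do the $g_i$ with $i$ odd and
$i<h$. Both chains lie in $3B$. If $D$ and $D'$ are their diameters (zero for an empty
chain), then $R\le D+D'+4r$. So one of them has diameter at least $R/4$.
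\end{proof}

\begin{thm}\label{thm:height}
In the Poisson model, let $Q$ be a dyadic cube of side $r\le1$ and put $v=nr^d$. For every
integer $k\ge C\log(2+v)$, the probability that an $r$-chain with $k$ links starts in $Q$
is at most $Ce^{-ck}$.
\end{thm}

\begin{proof}
We will choose a large power of two $L$, and then a small $\gamma>0$. Until the last
paragraph, the constants $C$ do not depend on them. Let $r_j=2^{-j}r$, $R_j=Lr_j$ and
$J=\lfloor\gamma k\rfloor$. Let $j_0$ be the least $j\ge0$ with $R_j\le1/8$. We take $k$
large enough that $J>j_0$. For $j_0\le j<J$, a \emph{$j$-block} is a dyadic cube of side
$R_j$.

For a $j$-block $B$, let $X_B$ be the event that an $r_j$-chain starts in $B$ and has an
end outside $3B$. Call $B$ \emph{bad} if $X_B$ has positive conditional probability given
the peers and quotas in $3B$. Almost surely, $X_B$ implies that $B$ is bad. Blocks with
disjoint cubes $3B$ are bad independently. By Lemmas~\ref{lem:transfer}
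and~\ref{lem:range}, a block is bad with probability at most
$\delta=CL^d\exp(-cL^\alpha)$, which tends to zero as $L$ grows.

Consider an $r$-chain $e_1,\dots,e_k$ starting in $Q$, and suppose that all its lengths
exceed $r_J$. It stays within distance $3kr$ of $Q$. Choose an end $y_i$ of each $e_i$.
Let $\mc A_j$ consist of the $j$-block containing $y_k$ (the \emph{root}) and the
$j$-blocks containing some $y_i$ with $|e_i|\le r_j$. This set is connected, diagonal
neighbors being allowed. Every $B\in\mc A_j$ with $y_k\notin3B$ is bad. Put
$m_j=|\mc A_j|$ and $m=\sum_jm_j$. By packing, a $j$-block contains an end of at most
$CL^d$ links with length in $(r_{j+1},r_j]$. Also, at most $CL^d$ links of the chain are
longer than $r_{j_0}$. Hence
\begin{equation}\label{eq:km}
k\le CL^d(m+1).
\end{equation}

For a given $m$, there are at most $(Ck2^J)^dC^m$ rooted families $(\mc A_j)$. Indeed, the
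finest root has at most $(Ck2^J)^d$ positions and determines the other roots. There are at
most $2^m$ choices for the sizes, and at most $C^{m_j}$ connected sets of size $m_j$ with
a given root.

Fix such a family and an integer $g\ge1$. Discard $B\in\mc A_j$ if $3B$ contains the root,
or meets $3B'$ for some $B'\in\mc A_i$ with $i\ge j+g$. The set $\mc A_i$ is covered by a
walk of at most $2m_i$ moves from its root. Cut this walk into pieces of $2^{i-j}$ moves.
Each piece has diameter at most $CR_j$, and the first one lies near the root of $\mc A_j$.
So the number of discarded $j$-blocks is at most
\[
C\Bigl(1+\sum_{i\ge j+g}2^{j-i}m_i\Bigr).
\]
In total, at most $CJ+C2^{-g}m$ blocks are discarded. Fix $g$, depending only on $d$, so
that the second term is at most $m/2$. By \eqref{eq:km}, the first term is at most $m/4$
if $\gamma$ is small and $k$ is large in terms of $L$.

At least $m/4$ blocks remain, and all of them must be bad. If two of their cubes $3B$
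meet, their levels differ by less than $g$. Each such cube thus meets at most $C$ others,
and we can extract $m/C$ remaining blocks with disjoint cubes $3B$. The probability that
our chain exists is therefore at most
\[
(Ck2^J)^d\sum_{m\ge k/(CL^d)-1}\bigl(C\delta^{1/C}\bigr)^m .
\]

Choose $L$ so that $C\delta^{1/C}\le1/2$, and then $\gamma$ so small that this bound is at
most $Ce^{-ck}$. It remains to exclude very short links. The expected number of pairs of
length at most $r_J$ with an end within distance $3kr$ of $Q$ is at most
$Ck^dv^22^{-dJ}$. This is at most $Ce^{-ck}$ when $k\ge C\log(2+v)$.
\end{proof}

By packing, at most $C$ links are longer than $1$. When $Q$ is the whole torus, the
theorem therefore holds for all chains. From now on, we let ``$1$-chain'' mean any chain.

\section{Convergence results}
\label{sec:conv}

Chains control the dynamics through the following consequence of the greedy run.
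\begin{itemize}
\item[$(*)$] If $u$ is an end of a link $e$ and $|uw|<|e|$, then either $uw$ is a link, or
$w$ has $b(w)$ links shorter than $uw$. All these links are below $e$.
\end{itemize}

\begin{lem}\label{lem:lock}
Let $e$ be a link. Suppose that all links below $e$ are present throughout a time
interval. During this interval, $e$ is never dropped. If it is absent, a best mate
initiative of either end forms it.
\end{lem}

\begin{proof}
Let $u$ be an end of $e$. By $(*)$, no pair at $u$ shorter than $e$ is blocking, and the
only such pairs that are present are links. There are fewer than $b(u)$ of them. So if $e$
is absent, it is blocking, and it is the shortest blocking pair at both ends. If $e$ is
present, $u$ could drop it only by forming a shorter pair, which is impossible.
\end{proof}

For Poisson clocks, assign one end to each link, independently of the clocks. A chain
$e_1,\dots,e_h$ is \emph{served} in a time interval if the clocks of the ends assigned to
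$e_h,\dots,e_1$ ring there, in this order. If all chains with first link $e$ are served,
then $e$ is present at the end of the interval. To see this, let $T(e)$ be the first ring
of the end assigned to $e$ that follows the beginning of the interval and all $T(f)$ with
$f$ below $e$. By Lemma~\ref{lem:lock}, $e$ is present from time $T(e)$ on. Following the
maximizing links $f$ gives a chain whose earliest service ends at $T(e)$.

Extend the clocks to negative times and fix a time $t$. For a dyadic cube $Q$ of side $r$,
let $\tau(Q)$ be the least $\tau$ such that all $r$-chains starting in $Q$ are served in
$[t-\tau,t]$.

\begin{lem}\label{lem:serve}
In the Poisson model, $\Pb(\tau(Q)>x)\le Ce^{-cx}$ for $x\ge C\log(2+nr^d)$.
\end{lem}

\begin{proof}
Let $k\ge C\log(2+nr^d)$ be an integer. By Theorem~\ref{thm:height} and Markov's
inequality, the following hold except with probability $Ce^{-ck}$. The chains concerned
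have fewer than $k$ links. There are at most $e^k$ peers within distance $3kr$ of $Q$. No
two of these peers are within distance $2^{-k}r$.

Count the chains from their last link upward. There are at most $\beta e^k$ choices for
that link, and at most $C^k$ monotone sequences of dyadic scales. By packing, a link is
below at most $C$ links of a given scale. So there are at most $C^k$ chains. The service
time of a chain is a sum of fewer than $k$ independent exponential variables of mean one.
It exceeds $x$ with probability at most $2^ke^{-x/2}$. Take $k=\lfloor cx\rfloor$ with $c$
small.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For every $a>0$ there is a constant $C_a=C_a(d,\pi)$ such that, in the random model with
$n\ge2$ peers, the following hold with probability at least $1-n^{-a}$.
\begin{enumerate}
\item The loving pair procedure ends within $C_a\log n$ steps.
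\item From every initial configuration, every sequence of best mate initiatives reaches
$M$ within $C_a\log n$ rounds.
\item With Poisson clocks, from every initial configuration, best mate initiatives reach
$M$ by time $C_a\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let the \emph{height} of a link $e$ be the largest number of links in a chain with first
link $e$. By $(*)$ and induction, the loving pair procedure selects a link of height $h$
within $h$ steps. By Lemma~\ref{lem:lock}, such a link is permanently present after $h$
rounds. A configuration that contains $M$ is equal to $M$, since no pair can be added to
$M$.

In the Poisson model, the three statements thus follow from Theorem~\ref{thm:height} and
Lemma~\ref{lem:serve} applied to the whole torus, with an arbitrarily small polynomial
failure probability. Conditioning on exactly $n$ peers multiplies this probability by
$O(\sqrt n)$.
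\end{proof}

For the lower bound, we show that every scale carries links.

\begin{thm}\label{thm:tail}
In the Poisson model, for $Cn^{-1/d}\le r\le1$, the expected number of peers free at $r$
lies between $cr^{-d}$ and $Cr^{-d}$.
\end{thm}

\begin{proof}
The upper bound is the packing bound. For the lower bound, add a peer of quota one at a
uniform point of a cube $Q$ of side $r$. By Theorem~\ref{thm:cascade}, its cascade has on
average at most $1/\eta$ steps in each range $(s,2s]$. The steps of length at most $r$
thus have expected total length at most $2r/\eta$. With probability at least $3/4$, the
holder after length $r$ lies in the set $U$ of points within distance $8r/\eta$ of $Q$.
This holder is free at $r$ in at least one of the two instances.

The law of the enlarged instance has density $Y/\E Y$ with respect to the original law,
where $Y$ is the Poisson number of peers of quota one in $Q$. The total variation distance
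between the two laws is at most $(\pi(1)nr^d)^{-1/2}\le1/4$. So the probability $p$ that
$U$ contains a peer free at $r$ satisfies $2p+1/4\ge3/4$. As $U$ has volume at most
$Cr^d$, translation invariance gives the result.
\end{proof}

\begin{thm}\label{thm:lower}
In the random model, with probability tending to one, the loving pair procedure needs at
least $c\log n$ steps, and best mate initiatives with Poisson clocks need time at least
$\frac14\log n$ to reach $M$ from the empty configuration.
\end{thm}

\begin{proof}
At most one peer has no link, so $M$ contains $cn$ disjoint links. Independently for each
of them, neither end rings before time $\frac14\log n$ with probability $n^{-1/2}$. This
proves the second claim.

For the first claim, we work in the Poisson model. Let $K$ be a large constant power of
two. Let $r$ range over a geometric sequence of ratio $8K$ between $n^{-3/(4d)}$ and
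$n^{-1/(2d)}$. By Theorem~\ref{thm:tail}, on average at least $cr^{-d}$ peers are free at
$r$ but not at $Kr$. Let $G(z,r)$ be the event that some peer $u$ with $r/4<|uz|<r/2$ has
a link with length in $(r,Kr]$. At most $\beta$ peers can qualify, so $\Pb(G(z,r))\ge c$.
Let $N(z)$ count the values of $r$ for which $G(z,r)$ holds. Since $\E N(z)\ge c\log n$ and
$N(z)\le C\log n$, we have $N(z)\ge c\log n$ with probability at least $c$.

The procedure needs at least $N(z)$ steps. Indeed, let $(u,e)$ and $(w,f)$ witness
$G(z,r)$ and $G(z,r')$, with $r'<r$. Then $|f|\le r/8<|uw|<|e|$. The link $e$ cannot be
selected while $uw$ is available. Before $e$ is selected, $uw$ can become unavailable only
by being selected or because $w$ is full. Both require that $f$ has been selected.

Finally, take $cn^{1/4}$ cubes $Q$ of side $n^{-1/(4d)}$ with disjoint cubes $3Q$, and let
$z$ range over their centers. Apply Lemma~\ref{lem:local}, with $L\ge cn^{1/(4d)}$, at
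each of the $O(\log n)$ scales involved. The variables $N(z)$ then agree with independent
variables, except with probability $C\exp(-n^c)$. So some $N(z)$ is at least $c\log n$,
except with probability $C\exp(-n^c)$. This bound survives conditioning on exactly $n$
peers.
\end{proof}

\section{Churn result}
\label{sec:churn}

Suppose now that peers arrive at rate $\varepsilon n$, with uniform positions, quotas of
law $\pi$ and no mates. Each peer leaves at rate $\varepsilon$, and its pairs disappear
with it. While present, it takes best mate initiatives at rate one. The population is
stationary, so at each time it follows the Poisson model. Let $\mc C_t$ be the actual
configuration at time $t$, and $M_t$ the stable configuration of the peers present at that
time.

\begin{thm}\label{thm:churn}
Let $n\ge2$ and $0<\varepsilon\le1/2$. For any initial configuration $\mc C_0$ and any
$t\ge C\log(1/\varepsilon)$,
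\[
c\,\varepsilon\;\le\;\frac1n\,\E\,|\mc C_t\mathbin{\triangle}M_t|
\;\le\;C\,\varepsilon\log^2(1/\varepsilon).
\]
\end{thm}

\begin{proof}
Links and chains refer to $M_t$. A link is \emph{missing} if it is not in $\mc C_t$. Each
pair of $\mc C_t\setminus M_t$ has an end that is full in $M_t$. At such a peer, there are
at least as many missing links as extra pairs. So
$|\mc C_t\mathbin{\triangle}M_t|$ is at most three times the number of missing links.

Let $Q$ be a dyadic cube of side $r\le1$ with $1\le v=nr^d\le2^d/\varepsilon$. Let
$\rho r$ be the largest diameter of an $r$-chain starting in $Q$, with $\rho=0$ if there
is none. Let $U$ be the set of points within distance $(\rho+1)r$ of $Q$, and put
$\tau=\tau(Q)$. The proof of Lemma~\ref{lem:lock} only needs the population to be
unchanged within distance $|e|$ of the ends of $e$. So if $\tau\le t$ and nobody arrives
or leaves in $U$ during $[t-\tau,t]$, then no link of an $r$-chain starting in $Q$ is
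missing.

Extend the population to negative times by stationarity. Condition on the peers present at
time $t$ and on their clocks; this fixes $U$ and $\tau$. Let $Z$ be the number of these
peers in $U$, plus $n\operatorname{vol}(U)$. The population process is reversible, so the
conditional probability of an arrival or departure in $U$ during $[t-\tau,t]$ is at most
$\varepsilon\tau Z$. The conditional probability that one of the above links is missing is
thus at most
\[
p_Q=\varepsilon\tau Z+\mathbf 1_{\{\tau>t\}} .
\]
Splitting according to $\lfloor\rho\rfloor$, and using Cauchy--Schwarz and
Lemma~\ref{lem:range}, we get
\[
\E Z^4\le\sum_{k\ge1}C(k^dv)^4\,\Pb(\rho\ge k-1)^{1/2}\le Cv^4 .
\]
Lemma~\ref{lem:serve} gives $\E\tau^2\le C\log^2(2+v)$ and
$\Pb(\tau>t)\le C\varepsilon^2$. Hence $\E p_Q\le C\varepsilon v\log(2+v)$. When $v<2^d$,
we also have $\E[Zp_Q]\le C\varepsilon$.

Let $r_0$ and $r_1$ be the smallest and largest sides allowed above. Each of the at most
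$n$ cubes of side $r_0$ contains an end of at most $\beta Z$ links. So on average at most
$C\varepsilon n$ links of length at most $r_0$ are missing. For $r_0<r\le r_1$, each of
the $n/v$ cubes of side $r$ contains an end of at most $C$ links with length in $(r/2,r]$.
This scale contributes at most $C\varepsilon n\log(2+v)$, and there are
$O(\log(1/\varepsilon))$ scales. If $r_1<1$, at most $Cr_1^{-d}\le C\varepsilon n$ links
are longer than $r_1$. If $r_1=1$, the at most $C$ longer links are counted with the cube
of side one. Summing gives the upper bound.

For the lower bound we may assume $t\ge1$. A link is missing if a given end arrived during
$(t-1,t]$ and neither end rang during that interval. Given the population at time $t$,
this has probability $(1-e^{-\varepsilon})e^{-2}$. Since $\E|M_t|\ge cn$, the result
follows.
\end{proof}

\section{Future Work and Conclusions}

Our assumption on quotas includes the classical matching, and laws arbitrarily close to
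any constant quota. It excludes a quota exactly equal to $b\ge2$, because
Lemma~\ref{lem:clear} needs to adjust quotas by one unit. That case remains open. So do
incomplete acceptance graphs, and the random and decremental mate strategies of
\cite{LMV06}.

Theorem~\ref{thm:cascade} allows arbitrary positions, but Lemma~\ref{lem:range} relies on
translation invariance. It would be useful to extend it to non-uniform densities. Our
constants grow very fast with $d$ and $\beta$, and we do not know the correct logarithmic
factor in Theorem~\ref{thm:churn}.

Within the random model, both expectations of \cite{LMV06} are confirmed. Proximity
preferences produce enough loving pairs to bring the convergence time down to
$\Theta(\log n)$. Moreover, a network whose peers take many initiatives per lifetime stays
close to its moving stable configuration, however large it is.

\end{document}
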